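\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\done}{\hfill$\Box$}
\newcommand{\pr}[1]{\mathsf{Pr}\{#1\}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\PScs}[1]{\mathsf{PS}_{C*}(#1)}
\newcommand{\PSsm}[1]{\mathsf{PS}_{*M}(#1)}
\newcommand{\PScm}[1]{\mathsf{PS}_{CM}(#1)}
\newcommand{\IND}[1]{\mathsf{IND}(#1)}
\newcommand{\SEM}[1]{\mathsf{SS}(#1)}

\begin{document}

\title{A Short Proof of the Relations among\\ Statistical Security Notions for Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-time symmetric key encryption over finite sets, with a key independent of the message and with security required for every message distribution. Iwamoto and Ohta compared three relaxations of perfect secrecy in the variational distance. Two of them agree, up to constant factors, with statistical indistinguishability and with statistical semantic security for one-bit functions of the message. The third is strictly stronger. We give a short proof of these results. The acceptance probabilities of a test on the cryptogram span an interval. Indistinguishability bounds the length of this interval, and semantic security bounds half of its length. Hence $\varepsilon$--semantic security is exactly $2\varepsilon$--indistinguishability, which sharpens the original relation. The remaining implications take a few lines, and the separation is given by a one time pad that is occasionally left off.
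\end{abstract}

\section{Introduction}

{\em Perfect secrecy} (PS), due to Shannon \cite{Sh}, requires the cryptogram $C$ to be independent of the message $M$. If an error $\varepsilon$ in the variational distance is allowed, one has to decide which distributions to compare. One may condition on the cryptogram, on the message, or on neither. This gives three notions, written $\PSsm{\varepsilon}$, $\PScs{\varepsilon}$, and $\PScm{\varepsilon}$. Two more come from the statistical versions of {\em indistinguishability} (IND) and {\em semantic security} (SS), which originate with Goldwasser--Micali \cite{GM}. The version of SS considered here, in which the adversary guesses one bit, goes back to Russell--Wang \cite{RW}.

Iwamoto--Ohta \cite{IO} showed that four of these five notions are equivalent up to constants, and separated $\PSsm{\varepsilon}$ from them. They prove six implications one by one. The longest, from $\SEM{\varepsilon}$ to $\IND{4\varepsilon}$, passes through a covariance estimate and a lemma on pairs of binary random variables. Their separating cipher is obtained from the Birkhoff--von Neumann theorem. The extended study by Iwamoto--Ohta--Shikata \cite[Theorem 1]{IOS} has the same constants.

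Several related arguments are known. Dodis--Ruhl \cite{DR} simplified the equivalence of IND and SS for public key encryption. Closest to the present paper, Bellare--Tessaro--Vardy \cite[Theorem 4.1]{BTV} proved for wiretap channels that the distinguishing advantage lies between the semantic advantage and twice that advantage. Their semantic security differs from that of \cite{IO}: the function to be guessed has an arbitrary range, and the simulator may depend on it. Yang--Schaefer--Poor \cite{YSP} related these two advantages to a secrecy measure based on the variational distance. Chatzikokolakis et al.\ \cite{CCPT} expressed another quantity, the Bayes security of a channel, exactly in terms of the distinguishing advantage.

Our proof rests on one picture. A test on the cryptogram accepts each message with some probability, and these probabilities span an interval. Three of the notions turn out to be statements about its length. In particular, a single identity gives both directions of the exact equivalence of $\SEM{\varepsilon}$ and $\IND{2\varepsilon}$. The notion $\PScm{\varepsilon}$ then fits between two notions that have already been compared, so it needs no converse of its own. We use no external result beyond the two usual formulas for the variational distance.

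Several ingredients are borrowed. The uniform distribution on two messages and simulation by an independent cryptogram are standard, and both occur in \cite{IO}. The former already accounts for a factor $2$ as in \cite{BTV}. Theorem \ref{thm:cs} below is the argument of \cite{IO} in the language of intervals, and the averaging in Theorem \ref{thm:avg} appears in \cite[Lemma 2]{IOS}. What we add is the use of identity \eqref{eq:key} with a simulator at the midpoint of the interval, the resulting exact equivalence, and the arrangement of the implications in one chain.

Section \ref{sec:pre} fixes the setting and states the main theorem. Sections \ref{sec:ind} and \ref{sec:ss} prove its implications, and Section \ref{sec:gap} proves the separation.

\section{Preliminaries}\label{sec:pre}

The sets $\cM$, $\cK$, and $\cC$ of messages, keys, and cryptograms are finite. A cryptosystem $\Sigma=(P_K,\enc,\dec)$ consists of a key distribution and maps $\enc:\cM\times\cK\to\cC$ and $\dec:\cC\times\cK\to\cM$ with $\dec(\enc(m,k),k)=m$. The key $K$ is independent of $M$, and $C=\enc(M,K)$. As in \cite{IO}, we put
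\[
P_{C|M}(c|m)=\pr{\enc(m,K)=c}
\]
for every $m\in\cM$, including messages of probability zero. By independence, $P_{CM}(c,m)=P_M(m)P_{C|M}(c|m)$.

A {\em test} is a map with values in $\{0,1\}$. For random variables $X$ and $Y$ on the same finite set, the variational distance is
\begin{align}
d(P_X,P_Y)&=\frac12\sum_x|P_X(x)-P_Y(x)| \label{eq:sum}\\
&=\max_f\bigl|\pr{f(X)=1}-\pr{f(Y)=1}\bigr|, \label{eq:test}
\end{align}
where $f$ ranges over all tests. Throughout, $\varepsilon\ge0$ is real.

\begin{de}[\cite{IO}]\label{de:ps}
The cryptosystem $\Sigma$ has one of the following properties if the corresponding bound holds for every message distribution $P_M$.
\begin{itemize}
\item $\PSsm{\varepsilon}$: $d(P_{M|C}(\cdot|c),P_M)\le\varepsilon$ whenever $P_C(c)>0$.
\item $\PScs{\varepsilon}$: $d(P_{C|M}(\cdot|m),P_C)\le\varepsilon$ for all $m\in\cM$.
\item $\PScm{\varepsilon}$: $d(P_{CM},P_CP_M)\le\varepsilon$. \done
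\end{itemize}
\end{de}

The properties $\IND{\varepsilon}$ and $\SEM{\varepsilon}$ are recalled in Definitions \ref{de:ind} and \ref{de:ss}. The main theorem is as follows.

\begin{thm}\label{thm:main}
(i) For every cryptosystem as above,
\begin{align*}
\IND{\varepsilon}&\iff\PScs{\varepsilon}\implies\PScm{\varepsilon}\\
&\implies\SEM{\varepsilon}\iff\IND{2\varepsilon},
\end{align*}
and $\PSsm{\varepsilon}\implies\PScm{\varepsilon}$.

(ii) For every $\varepsilon\in(0,1]$ and $n\ge2$, there is an $\IND{\varepsilon}$--secure cryptosystem with $n$ messages that is not $\PSsm{\varepsilon'}$--secure for any $\varepsilon'<1$. Even for uniform $M$, one of its cryptograms gives a posterior at distance $1-1/n\ge1/2$ from $P_M$. \done
\end{thm}

This contains the main results of \cite{IO}.
\begin{itemize}
\item Theorem 2 of \cite{IO} is the first equivalence in (i).
\item Theorem 3 of \cite{IO} is $\IND{\varepsilon}\Rightarrow\PScm{\varepsilon}\Rightarrow\IND{2\varepsilon}$, which can be read off the chain.
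\item Theorem 4 of \cite{IO} is $\IND{\varepsilon}\Rightarrow\SEM{\varepsilon}\Rightarrow\IND{4\varepsilon}$. The last equivalence improves each arrow by a factor $2$.
\item By (i), $\PSsm{\varepsilon}$ implies each of the other notions with error at most $2\varepsilon$, and by (ii) there is no converse. This is the sense in which it is the strongest notion. The gap in \cite[Section V]{IO} is (ii) with $\varepsilon'<1/2$.
\end{itemize}
The auxiliary characterization by doubly stochastic matrices in \cite[Theorem 1]{IO} is neither used nor reproved here.

\section{Perfect Secrecy and Indistinguishability}\label{sec:ind}

\begin{de}[\cite{IO}]\label{de:ind}
The cryptosystem $\Sigma$ is $\IND{\varepsilon}$--secure if $d(P_{C|M}(\cdot|m_0),P_{C|M}(\cdot|m_1))\le\varepsilon$ for all $m_0,m_1\in\cM$. \done
\end{de}

For a test $f$ on $\cC$, let
\begin{gather*}
p_f(m)=\pr{f(\enc(m,K))=1},\\
a_f=\min_m p_f(m),\qquad b_f=\max_m p_f(m).
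\end{gather*}
By \eqref{eq:test},
\begin{equation}\label{eq:length}
\IND{\varepsilon}\iff b_f-a_f\le\varepsilon\ \text{ for every test } f.
\end{equation}

\begin{thm}\label{thm:cs}
$\PScs{\varepsilon}$ is equivalent to $\IND{\varepsilon}$. \done
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:cs}:}
By \eqref{eq:test}, $\PScs{\varepsilon}$ says that $|p_f(m)-\E\,p_f(M)|\le\varepsilon$ for all $f$, $m$, and $P_M$. As $P_M$ varies, the mean $\E\,p_f(M)$ ranges over $[a_f,b_f]$. So the largest value of the left side, for a given $f$, is $b_f-a_f$. Now apply \eqref{eq:length}. \done

\begin{thm}\label{thm:avg}
Each of $\PScs{\varepsilon}$ and $\PSsm{\varepsilon}$ implies $\PScm{\varepsilon}$. \done
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:avg}:}
Factoring out $P_M(m)$ or $P_C(c)$ in \eqref{eq:sum} gives
\begin{align}
d(P_{CM},P_CP_M)&=\sum_m P_M(m)\,d(P_{C|M}(\cdot|m),P_C)\label{eq:avg}\\
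&=\sum_{c:P_C(c)>0}P_C(c)\,d(P_{M|C}(\cdot|c),P_M).\nonumber
\end{align}
An average of numbers at most $\varepsilon$ is at most $\varepsilon$. \done

\section{Perfect Secrecy and Semantic Security}\label{sec:ss}

\begin{de}[\cite{RW,IO}]\label{de:ss}
The cryptosystem $\Sigma$ is $\SEM{\varepsilon}$--secure if for every $P_M$ and every test $f$ on $\cC$ there is a random bit $G_f$, independent of $M$, such that
\begin{equation}\label{eq:ss}
\bigl|\pr{f(C)=h(M)}-\pr{G_f=h(M)}\bigr|\le\varepsilon
\end{equation}
for all $h:\cM\to\{0,1\}$. \done
\end{de}

\begin{thm}\label{thm:ss}
$\SEM{\varepsilon}$ is equivalent to $\IND{2\varepsilon}$. \done
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:ss}:}
Fix $f$, and let $G$ be a bit independent of $M$ with $\pr{G=1}=g$. Given $M=m$, the probabilities that $f(C)$ and $G$ equal $h(m)$ differ by $p_f(m)-g$ if $h(m)=1$, and by $g-p_f(m)$ if $h(m)=0$. Thus $h$ merely chooses a sign for each $m$, and
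\begin{multline}\label{eq:key}
\max_h\bigl|\pr{f(C)=h(M)}-\pr{G=h(M)}\bigr|\\
=\E\,|p_f(M)-g|.
\end{multline}
If $g=(a_f+b_f)/2$, the right side is at most $(b_f-a_f)/2$ for every $P_M$. If $M$ is uniform on a minimizer and a maximizer of $p_f$, then for every $g$ it equals
\[
\frac{|a_f-g|+|b_f-g|}{2}\ge\frac{b_f-a_f}{2}.
\]
Hence $\SEM{\varepsilon}$ holds iff $(b_f-a_f)/2\le\varepsilon$ for every $f$. By \eqref{eq:length}, this is $\IND{2\varepsilon}$. \done

\begin{thm}\label{thm:cm}
$\PScm{\varepsilon}$ implies $\SEM{\varepsilon}$. \done
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:cm}:}
Take $G_f=f(C')$, where $C'$ has distribution $P_C$ and is independent of $M$. The two terms in \eqref{eq:ss} are the probabilities of the set $\{(c,m):f(c)=h(m)\}$ under $P_{CM}$ and under $P_CP_M$. By \eqref{eq:test}, they differ by at most $\varepsilon$. \done

\medskip
Theorems \ref{thm:cs}--\ref{thm:cm} together are part (i) of Theorem \ref{thm:main}.

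\begin{rem}
The midpoint coin does not depend on $P_M$. So Definition \ref{de:ss} is unchanged if a single $G_f$ must serve all message distributions. Also, no implication relies on messages of probability zero. Indeed, $d(P_{C|M}(\cdot|m),P_C)$, $d(P_{CM},P_CP_M)$, and $\min_{g\in[0,1]}\E\,|p_f(M)-g|$ are continuous in $P_M$, and Theorem \ref{thm:avg} treats each $P_M$ separately. Part (i) therefore remains true if only distributions of full support are admitted, as in \cite{IOS}. \done
\end{rem}

\section{A Gap between $\mathsf{PS}_{*M}$ and the Other Notions}\label{sec:gap}

The following example proves part (ii) of Theorem \ref{thm:main}. The device of disclosing the input with small probability is familiar from differential privacy; see, e.g., \cite{DMNS}.

\begin{ex}\label{ex:gap}
Let $\cM=\mathbb{Z}_n$ and $\cC=\mathbb{Z}_n\times\{0,1\}$. The key consists of a uniform $U\in\mathbb{Z}_n$ and an independent bit $B$ with $\pr{B=1}=\varepsilon$. Put
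\[
\enc(m,(U,B))=
\begin{cases}
(m+U,\,0)&\text{if } B=0,\\
(m,\,1)&\text{if } B=1.
\end{cases}
\]
The receiver subtracts $U$ when $B=0$. The cryptogram distributions of two distinct messages differ only in the position of one atom of mass $\varepsilon$. Their distance is therefore exactly $\varepsilon$, and $\IND{\varepsilon}$ holds.

On the other hand, let $P_M$ have full support. The cryptogram $c=(m,1)$ has positive probability and determines the message, so
\[
d(P_{M|C}(\cdot|c),P_M)=1-P_M(m).
\]
This equals $1-1/n$ for uniform $M$, and tends to $1$ as $P_M(m)\to0$. \done
\end{ex}

\medskip
The proof of Theorem \ref{thm:main} is complete. The two remarks below are supplements.

\begin{rem}
The two one-way arrows in the displayed chain of Theorem \ref{thm:main} have optimal constants. In Example \ref{ex:gap} we have $d(P_{C|M}(\cdot|m),P_C)=\varepsilon(1-P_M(m))$, so \eqref{eq:avg} gives
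\[
d(P_{CM},P_CP_M)=\varepsilon\Bigl(1-\sum_mP_M(m)^2\Bigr).
\]
The least error for $\mathsf{PS}_{CM}$ is thus $\varepsilon(1-1/n)$. By Theorems \ref{thm:cs} and \ref{thm:ss}, the least errors for $\mathsf{PS}_{C*}$ and $\mathsf{SS}$ are $\varepsilon$ and $\varepsilon/2$. Letting $n\to\infty$ settles the first arrow, and $n=2$ settles the second. \done
\end{rem}

\begin{rem}
The example in \cite{IO} has the additional feature that $|\cC|=|\cM|$. It too can be written down without the Birkhoff--von Neumann theorem. Let $n$ be even, $\cM=\cC=\mathbb{Z}_n$, and $0<\delta\le1/n$. Take the key $(U,B)$ as above, now with $\pr{B=1}=n\delta$. Send $m+U$, except that when $B=1$ and $m+U\in\{0,1\}$, send the parity of $m$. The two exceptional messages $-U$ and $1-U$ have opposite parities, so every key gives a bijection.

For $c\in\{0,1\}$, we get $P_{C|M}(c|m)=1/n+\delta$ if $m$ has parity $c$, and $1/n-\delta$ otherwise. All other entries are $1/n$. This is the matrix of \cite{IO}. The system is $\IND{2\delta}$--secure. For uniform $M$, the posterior given $C=0$ has entries $1/n\pm\delta$, so it lies at distance $n\delta/2$ from $P_M$. For $\delta=1/n$ this distance is $1/2$. \done
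\end{rem}

\end{document}
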